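# Single-level reformulations and the exponent of mixed integer bilevel linear programming in fixed dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study optimistic mixed integer bilevel linear programs of encoding length $L$ with $n$ lower-level integer variables and a fixed number of lower-level continuous variables. For fixed $n$, we write the feasible set as a union of $O(L^{\kappa})$ projections of mixed integer linear systems, with strict inequalities allowed, where $\kappa=2^{n+O(\sqrt n\log n)}$. The number of additional integer variables in each system depends only on $n$. If the number of upper-level integer variables is also fixed, the decision problem is solvable in time $O(L^{\kappa+O(1)})$. We then show that the base 2 cannot be lowered, even with one upper-level variable and a number of constraints depending only on $n$. In the worst case, every mixed integer convex formulation needs $2^{n-6}\log_2L-O_n(1)$ integer variables. Under the exponential time hypothesis, the exponent of every algorithm is $\Omega(2^n)$. The decision problem is also W[1]-hard with respect to the total number of variables and constraints.

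*Keywords:* Mixed integer bilevel program; Single-level reformulation; Parametric integer programming; Lattice-free convex set

## 1. Introduction

The subject of this paper is the mixed integer bilevel linear program (MIBLP)

$$\begin{array}{ll}\min\limits_{x,y,z}&F(x,y,z)\\ \text{s.t.}&(x,y,z)\in X,\\ &(y,z)\in S(x).\end{array}\tag{1}$$

Here $F$ is linear, and $X\subseteq\mathbb R^{n_1+n_2+n}$ is given by linear inequalities together with the requirement that $n_0$ of the components of $x$ be integer. The set $S(x)$ consists of the global minimizers of the lower-level problem

$$\begin{array}{ll}\min\limits_{y,z}&d^Ty+e^Tz\\ \text{s.t.}&Ax+By+Cz\le b,\quad y\in\mathbb R^{n_2},\ z\in\mathbb Z^n,\end{array}\tag{2}$$

where $n\ge1$. The *decision problem* asks whether (1) has a feasible point at which $F$ is at most a given number. All data are integers, and $L$ is their total encoding length. The letter $\varphi$ stands for a computable function, which may change from one occurrence to the next.

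Li and Guo [16] gave a single-level reformulation for lower levels that are convex in $y$, under solvability and Slater-type conditions. They let $z$ range over a finite set $Z$ and treat each element of $Z$ separately. Even for $n=1$, the cardinality of $Z$ can be exponential in $L$. We ask how much of this enumeration is necessary when the data are linear. The natural measure is the number of integer variables in the reformulation, since mixed integer linear programming is fixed-parameter tractable in that number [15,23].

Some positive results are known. Basu et al. [3] proved that, up to closure, the feasible set of (1) is a finite union of mixed integer representable sets. Köppe et al. [14] gave polynomial-time algorithms in fixed dimension for bounded problems with a pure integer lower level. Sugishita and Carvalho [22] removed the boundedness assumption for pure integer problems.

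These algorithms rest on the parametric integer programming of Kannan [11,12] and of Eisenbrand and Shmonin [9]. There a new flat direction is chosen at every node of an enumeration tree, and each choice multiplies the number of cases by a power of $L$. The exponent of the running time is therefore governed by the size of the tree, which is $n^{O(n)}$. For a single integer program, running times with dimension factors $(\log n)^{O(n)}$ [20] and $2^{O(n)}$ [23] are now available, but we know of no parametric version of these results.

Much less is known about lower bounds. The parameterized hardness of continuous bilevel programs in the number of lower-level variables [24] allows the number of constraints to grow. The algorithm in [2] is pseudopolynomial in the coefficients. As far as we know, it has been open whether the exponent must grow at all when both the variables and the constraints are few.

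We determine the exponent up to a factor $2^{o(n)}$, for fixed $n_2$ and under the exponential time hypothesis (ETH). The upper bounds involve a number

$$\kappa=(n_2+1)2^n+2^{n+O(\sqrt n\log n)}.$$

* The feasible set of (1) is a union of at most $\varphi(n)L^\kappa$ projections of mixed integer linear systems. Each system has $\varphi(n)$ additional integer variables and may contain strict inequalities (Theorem 1). No boundedness, solvability or constraint qualification is assumed.
* If all variables have explicit bounds, one such system with $n_0+\kappa\log_2L+\varphi(n)$ integer variables suffices (Corollary 1). For $n\ge7$, some instances with $n_1=1$ and $n_2=0$ need $2^{n-6}\log_2L-\varphi(n)$ integer variables in every mixed integer convex formulation (Theorem 3). This lower bound is unconditional.
* The decision problem is solvable in time $\varphi(n_0,n)L^{\kappa+O(1)}$ (Theorem 2). Under ETH, an exponent $\Omega(2^n)$ is necessary already for $n_0=n_1=1$, $n_2=0$ and $\varphi(n)$ constraints. The problem is W[1]-hard in the total number of variables and constraints (Theorem 4).

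The bounds on the exponent also apply to Kannan's $\forall\exists$ sentences.

The main new tool is Proposition 1. It shows that $2^{n+o(n)}$ lattice bases suffice to certify that a compact convex set has no integer point, by a certificate with $\varphi(n)$ parts. Residue classes with a polynomial modulus were used for integer programming by Dadush et al. [5], and taking midpoints of points of equal parity is the classical argument for Doignon's theorem [7]. Our lower bounds borrow from Nguyen and Pak [18] the idea of storing data in a continued fraction, which they used for sentences with three quantifier blocks. We also use the midpoint argument of Lubin et al. [17].

Section 2 collects known facts and proves Proposition 1. Section 3 derives the reformulation and the algorithm. Section 4 proves the lower bounds, and Section 5 concludes.

*Notation.* The width of a compact set $K$ along $c$ is $\operatorname{wd}(K,c)=\max_{z\in K}c^Tz-\min_{z\in K}c^Tz$, with $\operatorname{wd}(\emptyset,c)=0$. A set is *lattice-free* if it contains no integer point. A *class modulo $q$* is a set $r+q\mathbb Z^n$ with $r\in\mathbb Z^n$.

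## 2. Preliminaries and preliminary results

Besides standard polyhedral theory [21], we use three known results.

**(F1)** There is an integer $c_0\ge1$ such that every lattice-free convex body $K\subset\mathbb R^n$ satisfies $\operatorname{wd}(K,c)\le c_0n^2$ for some $c\in\mathbb Z^n\setminus\{0\}$ [13].

**(F2)** If a finite system of linear inequalities has no solution in $\mathbb Z^n$, then neither has some subsystem of at most $2^n$ inequalities [7].

**(F3)** A mixed integer linear program with $\nu$ integer variables and encoding length $L$ can be solved in time $\varphi(\nu)L^{O(1)}$, with an absolute constant in the exponent [15,23]. Feasibility in the presence of strict inequalities reduces to this by maximizing a common slack in $[0,1]$.

Let $D$ be the least power of two exceeding $c_0n^3(n+1)$, and put

$$t=\lceil\sqrt n\,\rceil,\qquad q=2^tD,\qquad\beta=1+n\log_2q,\qquad N=\big\lceil2^n\beta\,(8\beta)^tD^{n/t}\big\rceil.\tag{3}$$

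Since $D$ and $\beta$ are polynomially bounded in $n$, we have $N=2^{n+O(\sqrt n\log n)}$.

**Definition 1.** Let $K\subset\mathbb R^n$ be compact and convex, and let $U$ be a unimodular matrix with rows $u_1^T,\dots,u_n^T$. For $\zeta\in\mathbb Z^n$ and $0\le i\le n$, define the *slice*

$$K_i(U,\zeta)=\{z\in K:\ u_j^Tz=u_j^T\zeta\text{ for }j\le i\}.$$

We say that $U$ *resolves* a class modulo $M$ for $K$ if $\operatorname{wd}(K_i(U,\zeta),u_{i+1})<M$ for all $\zeta$ in the class and all $0\le i<n$.

A resolved class can be excluded by $2n+1$ statements about real infeasibility.

**Lemma 1.** *Let $K$ be compact and convex, let $U$ be unimodular, and let $\zeta\in\mathbb Z^n$. Consider the $2n+1$ sets*

$$K_n(U,\zeta),\qquad\{z\in K_{i-1}(U,\zeta):\ \pm u_i^T(z-\zeta)\ge q\}\quad(i=1,\dots,n).\tag{4}$$

(i) *If they are all empty, then $K$ contains no point of $\zeta+q\mathbb Z^n$.*

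(ii) *If $K$ is lattice-free and $U$ resolves $r+q\mathbb Z^n$, then they are all empty for some $\zeta\in r+q\mathbb Z^n$.*

**Proof.** (i) Suppose that $z\in K\cap(\zeta+q\mathbb Z^n)$. If $Uz=U\zeta$, then $z\in K_n(U,\zeta)$. Otherwise the first nonzero entry of $U(z-\zeta)$ is a multiple of $q$, so $z$ lies in one of the other sets.

(ii) Since $U$ is unimodular, we may choose the values $u_i^T\zeta\equiv u_i^Tr\pmod q$ freely, one after another. If $K_{i-1}(U,\zeta)$ is empty, choose $u_i^T\zeta\in[0,q)$. Otherwise choose the largest admissible value not exceeding the maximum of $u_i^Tz$ on this slice. The slice has width less than $q$ along $u_i$, so $|u_i^T(z-\zeta)|<q$ on it. Finally, $K_n(U,\zeta)=K\cap\{\zeta\}=\emptyset$. □

For polytopes with a given constraint matrix, resolving matrices can be taken from a short list. Lists of flat directions appear in [9,12]. We include a proof because we need explicit exponents.

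**Lemma 2.** *Let $G\in\mathbb Z^{k\times n}$ have rank $n$. Suppose that the integer $R\ge1$ and the absolute values of the entries of $G$ are at most $2^\lambda$, where $\lambda\ge1$ is an integer. In time $\varphi(n)(k\lambda)^{n^2+O(1)}$ one can compute a set $\mathcal U$ of at most $\varphi(n)(k\lambda)^{n^2}$ unimodular matrices, with entries of $\varphi(n)\lambda$ bits, that has the following property. Whenever $K=\{z:Gz\le h\}$ is lattice-free and contained in $[-R,R]^n$, every class modulo $D$ is resolved for $K$ by a member of $\mathcal U$.*

**Proof.** We first list candidates for the first row. Let $g_i^T$ denote the nonzero rows of $G$, and let $J=2\lambda+\lceil\log_2(2n)\rceil$. List each $g_i$ divided by the greatest common divisor of its entries. For each set $I$ of $n$ independent rows and each $\hat w\in\{2,4,\dots,2^J\}^I$, also list a shortest nonzero integer vector in the norm

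$$\Big\|\sum_{i\in I}\alpha_ig_i\Big\|_{I,\hat w}=\sum_{i\in I}\hat w_i|\alpha_i|.$$

Such a vector is primitive and can be found by (F3). Its norm is at most that of a $g_i$ with $i\in I$, so its entries are at most $2^{J+\lambda}$ in absolute value. There are at most $k+(kJ)^n$ candidates.

We claim that some candidate $c$ satisfies $\operatorname{wd}(K,c)<D$. Put $w_i=\operatorname{wd}(K,g_i)\le2^J$. The claim is clear if some $w_i\le1$, so assume that all $w_i>1$.

Choose $I$ to maximize $|\det(g_i/w_i)_{i\in I}|$, and let $\Pi=\{v:|g_i^Tv|\le w_i\text{ for }i\in I\}$. By Cramer's rule, $|g_j^Tv|\le nw_j$ for all $j$ and all $v\in\Pi$. At the centroid $\bar z$ of $K$, the slack of row $j$ is at least $w_j/(n+1)$. Hence

$$\bar z+\tfrac1{n(n+1)}\Pi\subseteq K\qquad\text{and}\qquad K-K\subseteq\Pi.$$

The support function of $\Pi$ is $\|\cdot\|_{I,w}$. Round each $w_i$, $i\in I$, up to a power of two $\hat w_i$. Let $c$ be the corresponding candidate, and let $c^*$ be given by (F1). Then

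$$\operatorname{wd}(K,c)\le\|c\|_{I,\hat w}\le\|c^*\|_{I,\hat w}\le2\|c^*\|_{I,w}\le n(n+1)\operatorname{wd}(K,c^*)<D.$$

We now recurse on the dimension, keeping $D$ fixed. In dimension one the candidates themselves form $\mathcal U$. In general, complete each candidate $c$ to a unimodular matrix $V$ with first row $c^T$. With $n-1$ extended gcd computations this can be done so that the entries of $V$ and $V^{-1}$ are at most $(2\|c\|_\infty)^n$ in absolute value. Let $G'$ consist of the last $n-1$ columns of $GV^{-1}$, and let $R'=n(2\|c\|_\infty)^nR$. Put $\operatorname{diag}(1,U')V$ into $\mathcal U$ for every $U'$ in the list for $(G',R')$. Each level of the recursion multiplies $\lambda$ by at most $\varphi(n)$, which gives the stated bounds.

Consider a class $\sigma+D\mathbb Z^n$, and take a candidate $c$ with $\operatorname{wd}(K,c)<D$. At most one integer $a\equiv c^T\sigma\pmod D$ is a value of $c^Tz$ on $K$. If there is none, every member of $\mathcal U$ with first row $c^T$ resolves the class. Otherwise $K'=\{z':(a,z')\in VK\}$ is a lattice-free polytope in $[-R',R']^{n-1}$ with constraint matrix $G'$. By induction, some $U'$ resolves for $K'$ the class of the last $n-1$ coordinates of $V\sigma$. Then $\operatorname{diag}(1,U')V$ resolves $\sigma+D\mathbb Z^n$ for $K$. □

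Lemma 2 may use a different matrix for each of the $D^n=n^{O(n)}$ classes. We shall see that far fewer matrices are needed for the *finer* classes modulo $q$. The next lemma is the only place in this argument where convexity enters.

**Lemma 3.** *Let $K$ be compact, convex and lattice-free, and let $U$ resolve $\sigma+D\mathbb Z^n$. Suppose that $\ell$ divides $2^t$ and that the average of $r_1,\dots,r_\ell\in\mathbb Z^n$ lies in $\sigma+D\mathbb Z^n$. Then $U$ resolves $r_j+q\mathbb Z^n$ for at least one $j$.*

**Proof.** Call $j$ *alive at level $i$* if $K_i(U,\zeta)\ne\emptyset$ for some $\zeta\in r_j+q\mathbb Z^n$. No index is alive at level $n$. Let $i^*$ be the first level at which some index is not alive, and assume that this index is 1. We show that $U$ resolves $r_1+q\mathbb Z^n$.

Let $\zeta_1\in r_1+q\mathbb Z^n$. For $i\ge i^*$ the slice $K_i(U,\zeta_1)$ is empty. For $i<i^*$ and each $j\ge2$, choose $\zeta_j\in r_j+q\mathbb Z^n$ and $z_j\in K_i(U,\zeta_j)$. Since $D$ divides $q/\ell$, the average $\bar\zeta$ of $\zeta_1,\dots,\zeta_\ell$ lies in $\sigma+D\mathbb Z^n$. By convexity,

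$$\tfrac1\ell\big(K_i(U,\zeta_1)+z_2+\dots+z_\ell\big)\subseteq K_i(U,\bar\zeta).$$

Therefore $\operatorname{wd}(K_i(U,\zeta_1),u_{i+1})<\ell D\le q$. □

**Proposition 1.** *Let $K\subset\mathbb R^n$ be compact, convex and lattice-free. Suppose that each class $\sigma$ modulo $D$ is resolved by a unimodular matrix $U^\sigma$. Then at most $N=2^{n+O(\sqrt n\log n)}$ of these matrices together resolve all classes modulo $q$.*

**Proof.** For $0\le s\le t$, let $\mathcal G_s=(\mathbb Z/2^{t-s}D\mathbb Z)^n$. If $s<t$, two elements $v,v'\in\mathcal G_s$ that agree modulo 2 have a well-defined *midpoint* $(v+v')/2\in\mathcal G_{s+1}$. The midpoint and either one of $v,v'$ determine the other.

Let $E_0^\sigma\subseteq\mathcal G_0$ be the set of classes not resolved by $U^\sigma$. Let $E_{s+1}^\sigma$ be the set of midpoints of pairs from $E_s^\sigma$, where the two members of a pair may coincide. By induction, each element of $E_s^\sigma$ is represented by the average of $2^s$ integer vectors whose classes lie in $E_0^\sigma$. Lemma 3 thus gives

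$$v\notin E_s^\sigma\quad\text{whenever }v\in\mathcal G_s\text{ reduces to }\sigma\text{ modulo }D.\tag{5}$$

Fix a nonempty set $T_0\subseteq\mathcal G_0$, and let $\theta=\max_\sigma|T_0\setminus E_0^\sigma|/|T_0|$. This is the largest fraction of $T_0$ resolved by one matrix, and it is positive by (5). We show that $\theta\ge\beta/N$.

Put $\theta_s=(8\beta)^s\theta$. We construct nonempty sets $T_s\subseteq\mathcal G_s$ such that

$$|T_s\setminus E_s^\sigma|\le\theta_s|T_s|\quad\text{for all }\sigma\qquad(0\le s\le t),\tag{6}$$

$$|T_{s+1}|\ge\frac{|T_s|}{2^n\theta_{s+1}}\qquad(0\le s<t).\tag{7}$$

Property (6) holds for $s=0$. Suppose that $T_s$ has been constructed for some $s<t$, and let $g=\lceil|T_s|/2^{n+1}\rceil$. Within each of the $2^n$ parity classes of $T_s$, form as many disjoint groups of $g$ elements as possible. At most $2^n(g-1)<|T_s|/2$ elements are left over. Let $\mathcal P$ be the set of ordered pairs whose two members, possibly equal, lie in the same group. Then $|\mathcal P|\ge g|T_s|/2$.

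Let $\mu(u)$ be the number of pairs in $\mathcal P$ with midpoint $u$, and let $\sigma$ be the reduction of $u$ modulo $D$. By (5), every such pair has a member in $T_s\setminus E_s^\sigma$. That member determines the other one, so (6) gives

$$\mu(u)\le2\theta_s|T_s|.\tag{8}$$

The positive values of $\mu$ are at most $q^n$, so they lie in $\beta$ ranges of the form $[2^j,2^{j+1})$. Choose a range $[\mu_0,2\mu_0)$ that accounts for at least $|\mathcal P|/\beta$ pairs, and set $T_{s+1}=\{u:\mu_0\le\mu(u)<2\mu_0\}$. By (8),

$$|T_{s+1}|\ge\frac{|\mathcal P|}{2\beta\theta_s|T_s|}\ge\frac g{4\beta\theta_s}\ge\frac{|T_s|}{2^n\theta_{s+1}},$$

which is (7).

Now let $\sigma$ be arbitrary. A pair whose midpoint is outside $E_{s+1}^\sigma$ has a member in $T_s\setminus E_s^\sigma$, and each element of $T_s$ belongs to at most $2g$ pairs. Hence

$$\mu_0|T_{s+1}\setminus E_{s+1}^\sigma|\le2g\theta_s|T_s|\le4\theta_s|\mathcal P|\le8\beta\theta_s\mu_0|T_{s+1}|.$$

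This is (6) for $s+1$, and the construction is complete.

From (7) we obtain $D^n\ge|T_t|\ge(2^n\theta_t)^{-t}$. Consequently,

$$\theta\ge2^{-n}(8\beta)^{-t}D^{-n/t}\ge\beta/N.$$

Apply this repeatedly with $T_0$ equal to the set of classes not yet resolved, each time selecting the best matrix. After $N$ rounds, at most $q^n(1-\beta/N)^N\le q^n\exp(-\beta)<1$ classes remain. □

## 3. Single-level reformulation

Two examples indicate what a reformulation has to accommodate.

**Example 1.** If the lower level maximizes $z\in\mathbb Z$ subject to $z\le x$, then $z\in S(x)$ means $z\le x<z+1$. The feasible set is not closed, which is why we allow strict inequalities.

**Example 2.** For $w\in\{0,1\}^{n-2}$, choose pairwise nonparallel primitive vectors $c_w\in\mathbb Z^2$. In the plane $\{w\}\times\mathbb R^2$, place a long segment of the line $c_w^Tv=1/2$. The convex hull of these segments meets each plane in its segment only, so it is lattice-free. Its $2^{n-2}$ sections have unrelated flat directions. Exponential lower bounds for related disjunctive certificates are proved in [6].

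We first express lower-level optimality as lattice-freeness. Write $p=(x,y,z)$, and call $p$ *admissible* if it satisfies the constraints of (2), including $z\in\mathbb Z^n$.

**Lemma 4.** *In time $L^{n_2+O(1)}$ one can compute an integer $R\ge1$ and fewer than $L^{n_2+1}$ inequalities*

$$g_i^T\delta\le h_i(p)\quad(i\in I_{\le}),\qquad g_i^T\delta<h_i(p)\quad(i\in I_<)\tag{9}$$

*with the following properties. The functions $h_i$ are affine, and $R$ and all coefficients are integers of $O(L)$ bits. An admissible $p$ satisfies $(y,z)\in S(x)$ if and only if (9) has no solution $\delta\in\mathbb Z^n\cap[-R,R]^n$.*

**Proof.** We bound the improving steps by the argument of [4]. Suppose that $v\in\mathbb R^{n_2}\times\mathbb Z^n$ is a feasible improving step from $(y,z)$. Consider the cone of vectors at which each row of $[B\ C]$, and each coordinate, is either zero or has the sign that it has at $v$. This cone is pointed and is generated by integer vectors with entries bounded in absolute value by a number $\Delta=2^{O(L)}$. Hence $v=\sum_j\alpha_jv_j$ with $\alpha_j\ge0$ and at most $n_2+n$ generators $v_j$.

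Write $v=\sum_j\lfloor\alpha_j\rfloor v_j+v_0$. By the sign conditions, $v_0$ and every $v_j$ with $\alpha_j\ge1$ are feasible steps. Their $z$-parts are integer, and at least one of them improves the objective. It therefore suffices to consider steps whose $z$-part $\delta$ satisfies $\|\delta\|_\infty\le R:=(n_2+n)\Delta$.

A vector $\delta$ is the $z$-part of a feasible improving step exactly when the system

$$By'\le b-Ax-Cz-C\delta,\qquad d^Ty'<d^Ty-e^T\delta$$

has a solution $y'$. By Motzkin's transposition theorem, this holds if and only if

$$(C^T\pi+\pi_0e)^T\delta\le\pi^T(b-Ax-Cz)+\pi_0d^Ty$$

for every extreme ray of $\{(\pi,\pi_0)\ge0:B^T\pi+\pi_0d=0\}$, with strict inequality when $\pi_0>0$. Each extreme ray is determined by its support, which has at most $n_2+1$ elements, and has an integer generator of $O(L)$ bits. These inequalities form (9). □

With $N$ as in (3), define

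$$\kappa=(n_2+1)2^n+n^2N.$$

**Theorem 1.** *In time $\varphi(n)L^{\kappa+O(1)}$ one can list at most $\varphi(n)L^\kappa$ systems of weak and strict linear inequalities in $p$ and at most $2^n+nq^n$ additional integer variables, such that an admissible $p$ satisfies $(y,z)\in S(x)$ if and only if it extends to a solution of one of the systems. Each system has at most $\varphi(n)$ inequalities, with integer coefficients of $\varphi(n)L$ bits.*

**Proof.** A system is specified by three choices.

*First*, choose a set $I$ of at most $2^n$ rows of (9). Introduce integer variables $\eta_i$ for $i\in I$, and impose

$$h_i(p)<\eta_i+1\quad(i\in I\cap I_\le),\qquad h_i(p)\le\eta_i+1\quad(i\in I\cap I_<).\tag{10}$$

Let $K(\eta)=\{\delta\in[-R,R]^n:g_i^T\delta\le\eta_i\text{ for }i\in I\}$. Its constraint matrix does not depend on $\eta$ and has at most $2^n+2n$ rows. Let $\mathcal U_I$ be the list of Lemma 2 for this matrix, so that $|\mathcal U_I|\le\varphi(n)L^{n^2}$.

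*Second*, choose $N$ members of $\mathcal U_I$, with repetitions allowed. Assign one of them, $U_r$, to each $r\in\{0,\dots,q-1\}^n$. Introduce variables $\xi_r\in\mathbb Z^n$, and put $\zeta_r=r+q\xi_r$.

*Third*, consider for each $r$ the sets (4) for $K(\eta)$, $U_r$ and $\zeta_r$. Each has the form $\{\delta:H\delta\le\rho\}$. Here $H$ is a constant integer matrix with at most $2^n+4n$ rows, and $\rho$ is an affine function of $(\eta,\xi_r)$ with integer coefficients. For each of these sets, choose the primitive integer generator $\gamma$ of an extreme ray of $\{\gamma\ge0:H^T\gamma=0\}$, and impose

$$\gamma^T\rho(\eta,\xi_r)\le-1.\tag{11}$$

The system consists of (10) and (11). There are at most $L^{(n_2+1)2^n}$ first choices, $\varphi(n)L^{n^2N}$ second choices and $\varphi(n)$ third choices. This gives the bounds on the number of systems and on the running time.

Suppose that an admissible $p$ extends to a solution of a system. By (11), all the sets (4) are empty. Lemma 1(i) shows that $K(\eta)$ is lattice-free. By (10), every integer solution of (9) in $[-R,R]^n$ would lie in $K(\eta)$. Hence $(y,z)\in S(x)$ by Lemma 4.

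Conversely, let $(y,z)\in S(x)$. Put $\eta_i=\lfloor h_i(p)\rfloor$ for $i\in I_\le$ and $\eta_i=\lceil h_i(p)\rceil-1$ for $i\in I_<$. For integer $\delta$, row $i$ of (9) is equivalent to $g_i^T\delta\le\eta_i$. By Lemma 4 and (F2), some first choice makes $K(\eta)$ lattice-free, and (10) holds. By Lemma 2 and Proposition 1, some second choice makes $U_r$ resolve $r+q\mathbb Z^n$ for every $r$. Lemma 1(ii) provides vectors $\xi_r$ for which all the sets (4) are empty. Since $\rho$ is then integer, Farkas' lemma provides a third choice satisfying (11). □

The systems can be merged into one single-level problem.

**Corollary 1.** *Suppose that the description of $X$ includes finite bounds on all variables. Then the feasible set of (1) is the projection of the solution set of one mixed integer linear system, with strict inequalities allowed, that has at most*

$$n_0+\kappa\log_2L+\varphi(n)$$

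*integer variables. The system is computable in time $\varphi(n)L^{\kappa+O(1)}$. The global minimizers of $F$ over it project exactly onto those of (1).*

**Proof.** By repeating systems if necessary, index the systems of Theorem 1 by the vectors $\bar w\in\{0,1\}^\nu$, where $\nu\le\kappa\log_2L+\varphi(n)$. Let all systems share the variables $\eta$ and $\xi$. Since $p$ is bounded, the values chosen for these variables in the proofs of Theorem 1 and Lemma 1(ii) have $\varphi(n)L$ bits. We may therefore impose bounds of this size on them.

Introduce $w\in\{0,1\}^\nu$, and add $\Gamma\|w-\bar w\|_1$ to every right-hand side of system $\bar w$. This term is affine in $w$. For a sufficiently large $\Gamma$ of $\varphi(n)L$ bits, it makes every system with $\bar w\ne w$ redundant. It remains to require that $p$ be admissible and lie in $X$. The last assertion holds because $F$ depends only on $p$. □

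**Theorem 2.** *The decision problem for (1) can be solved in time $\varphi(n_0,n)L^{\kappa+O(1)}$, where $\kappa=(n_2+1)2^n+2^{n+O(\sqrt n\log n)}$.*

**Proof.** To each system of Theorem 1, add the constraints of (2), the condition $p\in X$ and the bound on $F$. The result has at most $n_0+\varphi(n)$ integer variables, so (F3) applies. □

The exponent does not depend on the number of upper-level variables. Theorem 2 also covers the sentences studied in [9,11].

**Corollary 2.** *Let $Y$ be given by rational linear inequalities and $n_0$ integrality conditions. The sentence*

$$\forall x\in Y\ \ \exists z\in\mathbb Z^n:\ Ax+Cz\le b$$

*can be decided in time $\varphi(n_0,n)L^{2^{n+O(\sqrt n\log n)}}$.*

**Proof.** Let the lower level minimize an additional integer variable $z_0\ge0$ subject to $Ax+Cz\le b+z_0\mathbf 1$. The minimum always exists. The sentence is false exactly when some bilevel feasible point with $x\in Y$ has $z_0\ge1$. □

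## 4. Lower bounds

We construct instances in which one upper-level variable encodes $2^{n-6}$ independent choices from a long table. The table is stored in two coefficients by means of a continued fraction, in the spirit of [18].

**Lemma 5.** *Let $M\ge1$ be a power of two, and let $s_1,\dots,s_J$ be odd integers, where $J\ge1$. In polynomial time one can compute integers $0<P<Q$ and $a_0,\dots,a_{J+1}$, all of $O(J\log(M+2))$ bits, with the following properties.*

(i) *We have $a_0=0$, $a_1=1$, $a_{j+1}>2a_j$ for $0\le j\le J$, and $a_{j+1}\equiv s_j\pmod M$ for $1\le j\le J$.*

(ii) *For an integer $a\ge0$, the system*

$$1\le a'\le a-1,\qquad0\le Pa'-Q\alpha'\le Pa-Q\alpha\le Q-1\tag{12}$$

*has an integer solution $(a',\alpha,\alpha')$ if and only if $a\notin\{a_0,\dots,a_{J+1}\}$.*

**Proof.** For $j=1,\dots,J$, choose an integer $c_j\in[3,M+2]$ such that

$$a_{j+1}:=c_ja_j-a_{j-1}\equiv s_j\pmod M.$$

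This is possible because $a_j$ is invertible modulo $M$. Property (i) follows.

Set $r_{J+1}=0$, $r_J=1$ and $r_{j-1}=c_jr_j-r_{j+1}$ for $j=J,\dots,1$. Then $r_0>r_1>\dots>r_{J+1}$. Put $Q=r_0$ and $P=r_1$.

The points $v_j=(a_j,r_j)$ satisfy $v_{j+1}=c_jv_j-v_{j-1}$. Hence any two consecutive ones form a basis of the lattice

$$\Lambda=\mathbb Zv_0+\mathbb Zv_1=\{(a,Pa-Q\alpha):a,\alpha\in\mathbb Z\}.$$

Their slopes decrease from the vertical axis to the horizontal axis, so the cones spanned by consecutive points cover $\mathbb R_+^2$. Thus every nonzero point of $\Lambda\cap\mathbb R_+^2$ is a nonnegative integer combination of two of them. In particular, it is componentwise at least some $v_i$. The points $v_i$ themselves are pairwise incomparable.

Let $r\in[0,Q)$ be the remainder of $Pa$ modulo $Q$. System (12) asks for a point $(a',r')\in\Lambda$ with $1\le a'<a$ and $0\le r'\le r$. There is none if $a=0$. If $a=a_j$ with $j\ge1$, then $(a,r)=v_j$, and such a point would give $v_i\le v_j$ for some $i\ne j$, which is impossible.

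For any other $a$, we have $(a,r)\ge v_i$ for some $i$. Here $i\ne0$ because $r<Q$, and $a_i<a$. So $v_i$ is a point of the required kind. □

We call $\{a_0,\dots,a_{J+1}\}$ the *table*. Every solution of (12) satisfies $0\le\alpha,\alpha'\le a$.

Let $\ell\ge1$, $k=2^\ell$ and $\Theta=2Ma_{J+1}+1$, and fix an integer $\tau\in[0,M)$. The upper level chooses one integer $x$ such that

$$0\le\hat x:=Mx+\tau\le\Theta^k-1.$$

Thus $\hat x$ has $k$ digits in base $\Theta$. The lower level searches for a digit outside the table. Its variables are binary $w_1,\dots,w_\ell$, integer $h,a,a',\alpha,\alpha'$, and continuous $y_0,\dots,y_\ell,y_0',\dots,y_\ell'$. The nonbinary variables lie in $[0,\Theta^k]$. The constraints are (12) and

$$\begin{aligned}&a\le\Theta-1,\qquad y_0=\Theta h+a,\qquad y_0'=1,\\&|y_j-y_{j-1}|\le\Theta^{2k}w_j,\qquad|y_j-\Theta^{2^{j-1}}y_{j-1}|\le\Theta^{2k}(1-w_j)\quad(1\le j\le\ell),\\&|y_j'-y_{j-1}'|\le\Theta^{2k}w_j,\qquad|y_j'-\Theta^{2^{j-1}}y_{j-1}'|\le\Theta^{2k}(1-w_j)\quad(1\le j\le\ell),\\&y_\ell\le\hat x\le y_\ell+y_\ell'-1.\end{aligned}\tag{13}$$

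With $i=\sum_j2^{j-1}w_j$, these constraints force $y_\ell=\Theta^i(\Theta h+a)$ and $y_\ell'=\Theta^i$. They therefore say that $a$ is the $i$th digit of $\hat x$, and every digit can be selected within the variable bounds. By Lemma 5, system (12)–(13) is solvable if and only if some digit of $\hat x$ is outside the table.

Write (12)–(13) as linear inequalities of the form "$\le$", and add $\Theta^kz_0$ to their right-hand sides, where $z_0$ is one more binary variable. Setting $z_0=1$ and all other lower-level variables to zero is then always feasible. Let the lower level minimize $z_0$, and let the upper level minimize $-z_0$. We obtain

$$\text{the lower-level optimal value is }1\iff\text{all digits of }\hat x\text{ lie in the table}.\tag{14}$$

This MIBLP has $O(\ell)$ variables and constraints. Its continuous variables occur in neither objective, so Fourier–Motzkin elimination removes them without affecting (14). We call the result a *table instance*. It has

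$$n_0=n_1=1,\qquad n_2=0,\qquad n=\ell+6,\qquad L\le\varphi(n)\,J\log(M+2),\tag{15}$$

at most $\varphi(n)$ constraints, and bounded variables.

A *mixed integer convex formulation* of a set represents it as the projection of a convex set, of any dimension, restricted by integrality conditions on some coordinates. The convex set need not be closed.

**Theorem 3.** *For every $n\ge7$, there are table instances with arbitrarily large $L$ such that every mixed integer convex formulation of the feasible set has at least $2^{n-6}\log_2L-\varphi(n)$ integer variables.*

**Proof.** Take $M=1$, $\tau=0$ and $s_1=\dots=s_J=1$, so that $\hat x=x$. There are $(J+2)^k$ values of $x$ whose digits all lie in the table. By (14), each gives a feasible point with $z_0=1$ and all other lower-level variables zero.

Suppose that a formulation has $\nu$ integer variables with $2^\nu<(J+2)^k$. Then two of these points, with $x\ne x'$, have lifts whose integer coordinates agree modulo 2. The midpoint of the lifts belongs to the formulation. By (14), $x''=(x+x')/2$ is an integer whose digits all lie in the table.

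Table entries are smaller than $\Theta/2$, so $x+x'=2x''$ holds digit by digit. Hence three distinct table entries form an arithmetic progression. This contradicts $a_{j+1}>2a_j$.

Thus $\nu\ge2^{n-6}\log_2(J+2)$. Now use (15) and let $J$ grow. □

ETH states that for some $\varepsilon>0$, 3-SAT with $\nu$ variables cannot be solved in time $O(2^{\varepsilon\nu})$. By the sparsification lemma [10] and the textbook reduction, it implies the following: for some $\varepsilon>0$, Subset Sum with $\nu$ items of $O(\nu)$ bits cannot be solved in time $O(2^{\varepsilon\nu})$.

**Theorem 4.** (i) *Under ETH, there is a constant $c>0$ such that, for every sufficiently large fixed $n$, no algorithm solves the decision problem for table instances with $n$ lower-level variables in time $O(L^{c2^n})$.*

(ii) *The decision problem for bounded pure integer bilevel linear programs with one upper-level variable is W[1]-hard with respect to the total number of variables and constraints.*

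**Proof.** We reduce from $k$-SUM. The input consists of lists $Y_0,\dots,Y_{k-1}$ of integers in $[0,H)$ and an integer target $\tau_0\in[0,H)$. The question is whether one can choose one element from each list so that the sum is $\tau_0$. By adding lists $\{0\}$, we may assume that $k=2^\ell\ge2$.

Let $s_1,\dots,s_J$ be the odd numbers

$$1+2\omega+2kH(k+1)^i\qquad(0\le i<k,\ \omega\in Y_i),$$

and put

$$\tau=k+2\tau_0+2kH\sum_{i<k}(k+1)^i.$$

Let $M$ be the least power of two exceeding both $\tau$ and $k\max_js_j$.

Consider a sum of $k$ terms from $\{0,1,s_1,\dots,s_J\}$. It is congruent to $\tau$ modulo $M$ only if it equals $\tau$. The contributions $0$, $1$ and $1+2\omega$ total less than $2kH$, and also $k+2\tau_0<2kH$. Divide by $2kH$ with remainder and compare the quotients in base $k+1$. This shows that the sum equals $\tau$ exactly when it contains one term from each list and the corresponding elements $\omega$ add up to $\tau_0$.

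Now form the table instance for these data. Since $\Theta\equiv1\pmod M$, every number is congruent modulo $M$ to the sum of its digits in base $\Theta$. By Lemma 5(i), the $k$-SUM instance is solvable if and only if some $\hat x\in[0,\Theta^k)$ with $\hat x\equiv\tau\pmod M$ has all its digits in the table. By (14), this holds if and only if (1) has a feasible point with $F\le-1$.

The instance has length $L\le\varphi(k)J\log(2H)$, and it is constructed in time $\varphi(k)(J\log(2H))^{O(1)}$. Since $k$-SUM is W[1]-hard with respect to $k$ [1,8], part (ii) follows.

For (i), we use the usual splitting argument; compare [19]. Let $k=2^{n-6}$. Split the $\nu$ items of a Subset Sum instance into $k$ groups of nearly equal size, and let $Y_i$ list the subset sums of group $i$. For fixed $n$,

$$L=O(\nu2^{\nu/k})=O(2^{2\nu/k}).$$

If $n$ is large enough, the construction takes time $O(2^{\varepsilon\nu})$. An algorithm with running time $O(L^{\varepsilon k/2})$ would then solve Subset Sum in time $O(2^{\varepsilon\nu})$. Hence (i) holds with $c=\varepsilon/128$. □

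**Remark 1.** Instead of eliminating the variables $y_j$ and $y_j'$, we may declare them integer, since (13) forces integer values. This gives pure integer instances with $n=3\ell+8$ and only $O(n)$ constraints. Under ETH their exponent is still $\Omega(2^{n/3})$.

**Remark 2.** If $z_0$ is omitted, the construction gives a sentence of the form in Corollary 2, with one universal variable and $\ell+5$ existential variables. The sentence is false exactly when the $k$-SUM instance is solvable. Both parts of Theorem 4 therefore hold for $\forall\exists$ sentences as well.

## 5. Conclusions

For linear data, the enumeration of all lower-level integer points in [16] can be replaced by a choice of $2^{n+o(n)}$ objects from lists whose length is polynomial in fixed dimension. For bounded problems with fixed $n_2$ and fixed $n_0\ge1$, the worst-case number of integer variables in a mixed integer convex reformulation grows like $2^{n+o(n)}\log L$ as $L\to\infty$. Under ETH, the best exponent for the decision problem is likewise $2^{n+o(n)}$.

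These are results on complexity. The factors $\varphi(n)$ are very large, and we make no claim about practical performance, nonlinear lower levels, or the correspondence of local minimizers. It remains open whether the factor $2^{O(\sqrt n\log n)}$ in Proposition 1 can be made polynomial, and whether the dependence of $\kappa$ on $n_2$ is best possible.
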